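\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\range}{\mathrm{range}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Regret Bounds for Divergence-Based Model Weighting\\ When the Models Overfit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divergence-based model weighting \citep{Vassend2026} averages models using their in-sample predictions and one optimism estimate per model. Its convergence theorem has no rate and assumes that overfitting disappears. This paper determines how accurate the method is when overfitting persists. Let $a$ measure how much the models differ in optimism at a typical data point, and let $\sigma$ measure how much their log predictions differ. For $a\le\sigma\le1$, we show that the worst-case cost of overfitting, relative to the ideal weights, is of order $a^2$ with two models and $a\sigma$ with three or more. No method with the same inputs achieves a better order. After a slight smoothing of the weights, the bounds hold in finite samples, under arbitrary misspecification and with unbounded likelihood ratios. The remaining sampling error is optimal up to logarithms. We also show that an $f$-divergence penalty attains the two-model rate if and only if it behaves near zero like the KL divergence with coefficient one.
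\end{abstract}

\section{INTRODUCTION}

When several models have been fit to a data set, it is convenient to use that same data set to decide how to average them. The difficulty is that in-sample accuracy flatters the models that overfit. \citet{Vassend2026} proposes to correct for this with a single number per model, its optimism. However, the log score of a mixture is not linear in the weights, so the optimism of a mixture is not the average optimism of its components. This paper asks how much is lost by treating it as if it were, and whether any other use of the same numbers would lose less.

The setting is as follows. We observe $D=(y_1,\ldots,y_n)$, drawn i.i.d.\ from an unknown distribution $Q$. Let $p_k$ be the predictive density of model $k$ fit to $D$, and let $p_k^{-i}$ be its fit to all the data except $y_i$. The pointwise optimism and the total (leave-one-out) optimism are
\begin{equation}
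a_{ik}=\log p_k(y_i)-\log p_k^{-i}(y_i),\qquad op_k=\sum_i a_{ik}.
\end{equation}
The divergence-based weights minimize the following function over the simplex $S^K$:
\begin{equation}\label{objective}
F(w)=\sum_k w_k\log w_k+\sum_k w_k\,op_k-\sum_i\log\sum_k w_kp_k(y_i).
\end{equation}
Up to a constant, the first two terms are the KL divergence from $w$ to the prior $w_k^{op}\propto e^{-op_k}$. We judge weights by the ideal objective $R$ and the associated regret, where $y\sim Q$ is a new observation:
\begin{equation}
R(w)=\E\Big[-\log\sum_k w_kp_k(y)\,\Big|\,D\Big],\qquad \Reg(w)=R(w)-\min_{u\in S^K}R(u).
\end{equation}
The benchmark is thus the best average of the full-data fits, chosen with knowledge of both $Q$ and $D$.

Vassend's claim that the method is asymptotically optimal rests on his convergence theorem \citep[Theorem 3.5]{Vassend2026}. Working with an optimism defined through future data, it shows that the normalized objective approaches $R(w)$ for each fixed $w$, provided that every fitted log density converges to one limit both in and out of sample. That hypothesis forces the optimism per observation to vanish. The conclusion would therefore also hold if the optimism term were deleted, and so it cannot tell us what the correction achieves.

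Our main result replaces this theorem with a finite-sample regret bound in which the fits need not converge and the optimism need not vanish. We prove matching lower bounds, which reveal a difference between two models and three. We also revisit Vassend's characterization theorem (his Theorem 3.1), which obtains the KL penalty from an axiom and an analyticity assumption. Without either assumption, we find exactly which $f$-divergences remove the first-order cost of overfitting.

Section 2 reviews earlier guarantees. Section 3 states the results, Section 4 gives two examples, and Section 5 describes what remains open. The proofs are collected in the appendix.

\section{EXISTING GUARANTEES FOR MODEL WEIGHTING AND AVERAGING}

Earlier guarantees fall into two groups, according to whether the predictions being averaged are independent of the data used to weight them.

\subsection{Weighting Fixed Predictions}

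For fixed densities with bounded ratios, \citet{Dalalyan2018} prove oracle inequalities for the maximum likelihood weights. \citet{Compton2026} remove the boundedness assumption. They obtain the optimal expected rate $K/n$ when $Q$ is a mixture of the candidates, and a bound with additional squared logarithms for smoothed maximum likelihood under misspecification. \citet{McLatchie2025} and \citet{Javeed2026} analyze KL-penalized mixtures over a fixed family. There is no optimism in these problems. We borrow the device of smoothing, and we claim no improvement in the special case of fixed densities.

\subsection{Weighting Models That Were Fit to the Same Data}

For averages of least squares fits under squared error, expected optimism is exactly linear in the weights. This underlies the Mallows averaging of \citet{Hansen2007}, and it is the property that fails for mixtures of densities. Leave-one-out stacking \citep{Hansen2012,Le2017,Yao2018} avoids the issue by retaining all $nK$ leave-one-out predictions. It cannot be run from $K$ summary numbers such as AIC penalties.

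Our treatment of data reuse draws on algorithmic stability \citep{Bousquet2002}. The closest work is \citet{Foster2019}, who study uniformly stable, data-dependent sets of predictors with bounded losses. Their generalization bounds contain a term of order $n^{-1/2}$. \citet{Klochkov2021} obtain fast rates when the learning algorithm as a whole is uniformly stable. We assume only mean-square stability of the individual models, and nothing about the stability of the weights. The repeated halving of the sample in our proof is adapted from \citet{Bousquet2020}, who build on \citet{Feldman2019}.

\section{THEORETICAL ANALYSIS OF THE OPTIMISM CORRECTION}

Throughout, $n,K\ge2$. A \emph{problem} consists of a distribution $Q$ and $K$ measurable, deterministic fitting methods that ignore the order of the data. Predictions may be conditional on covariates. We assume that $\E|\log p_k(y)|<\infty$ and that the $a_{ik}$ are finite almost surely. No model or mixture of models needs to be correct. Writing $\range$ for the maximum minus the minimum over $k$, define
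\begin{equation}
a^2=\E\big[(\range_k\,a_{1k})^2\big],\qquad
\sigma^2=\E\big[(\range_k\log p_k^{-1}(y_1))^2\big],\qquad
\eps^2=\E\Big[\max_k\log^2\frac{p_k(y)}{p_k^{-1}(y)}\Big].
\end{equation}
We call $a$ the \emph{optimism spread}, $\sigma$ the \emph{disagreement}, and $\eps$ the \emph{instability}. Note that $a$ concerns the influence of an observation on its own prediction, whereas $\eps$ concerns its influence on a new one. A model that memorizes its training data can make $a$ large while $\eps=0$.

Finally, we define the smoothed weights and the sampling error by
\begin{equation}
w_k^+=\frac{nw_k+1/K}{n+1},\qquad
\rho_n=\frac{KL^2}{n}+\eps L\sqrt{K\log K},\qquad\text{where } L=\log(K(n+1)).
\end{equation}
The symbols $C$ and $c_0$ denote positive universal constants, whose values may change between appearances.

\subsection{A Finite-Sample Regret Bound}

For comparison, our main theorem also covers negative exponentiated weighting, which sets $w_k^{NE}\propto e^{-op_k}\prod_ip_k(y_i)$.

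\begin{theorem}\label{upper}
Let $\hat w$ be any weights with $F(\hat w)\le\min F+\xi$, where $\xi\ge0$ may be random. In every problem:
\begin{enumerate}
\item $\E[\Reg(\hat w^+)]\le\min\{4a,\ a\sigma+a^2/4\}+C\rho_n+4\E[\xi]/n$.
\item If $K=2$, then $\E[\Reg(\hat w^+)]\le7a^2+C\rho_n+4\E[\xi]/n$, whatever the disagreement.
\item $\E[\Reg((w^{NE})^+)]\le\sigma^2/4+C\rho_n$.
\end{enumerate}
\end{theorem}

The divergence-based weights have $\xi=0$. If they are computed from any other optimism estimates $\hat{op}_k$, such as AIC or 5-fold cross-validation, the theorem applies with $\xi=\range_k(\hat{op}_k-op_k)$. It also applies to the unsmoothed weights at an explicit price, because $\log(1+x)\le x$ gives
\begin{equation}\label{unsmoothed}
\E[\Reg(\hat w)]\le\E[\Reg(\hat w^+)]+\frac1{n+1}\E\Big[\frac{\max_kp_k(y)}{\min_kp_k(y)}\Big].
\end{equation}
Section 4.2 shows that some such price is necessary.

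The idea behind the theorem is that, to first order, the optimism of a mixture at $y_i$ averages the $a_{ik}$ according to each model's share of the predicted density at $y_i$. The objective (\ref{objective}) uses $w_k$ in place of that share, which produces an error of order $a\sigma$. With two models, this error can change only when the prediction itself changes, and the curvature of the log score then reduces its effect to order $a^2$. With three models, very different weights can give the same prediction, and this protection is lost.

\subsection{Lower Bounds}

Call a method \emph{optimism-based} if its weights depend on the fitting methods only through the matrix $(p_k(y_i))$ and the numbers $op_1,\ldots,op_K$. It may also use the data and independent randomness. This class contains divergence-based weighting with any penalty built from $w^{op}$, negative exponentiated weighting, and model selection by leave-one-out cross-validation.

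\begin{theorem}\label{lower}
Let $a_0,\sigma_0>0$ satisfy $\nu:=\min\{a_0,\sigma_0\}\le1$, and put
\[
\psi=\begin{cases}\nu^2&\text{if }K=2,\\ \nu\min\{\sigma_0,1\}&\text{if }K\ge3.\end{cases}
\]
Then
\[
c_0\psi\ \le\ \inf\,\sup\ \E[\Reg(\hat w)]\ \le\ C\Big(\psi+\frac{KL^2}{n}\Big),
\]
where the infimum is over optimism-based methods and the supremum is over problems with $a\le a_0$, $\sigma\le\sigma_0$ and $\eps\le1/n$. The upper bound is attained by smoothed divergence-based weighting if $a_0\le\sigma_0$, and by smoothed negative exponentiated weighting if $\sigma_0\le a_0$.
\end{theorem}

Thus, when the models disagree by more than they differ in optimism, the objective (\ref{objective}) makes the best worst-case use of its inputs, up to a constant factor and the sampling error. Smoothed leave-one-out stacking has expected regret at most $C\rho_n$ by Lemma \ref{transfer}. We may therefore regard $\psi$ as the price of compressing the $nK$ numbers $a_{ik}$ into $K$ totals.

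The sampling error $\rho_n$ cannot be improved either, apart from its logarithms.

\begin{theorem}\label{sampling}
Fix $\eps_0\ge0$ and any weighting method, even one with complete knowledge of the fitting methods. There is a problem with $\eps\le\eps_0$ in which
\[
\E[\Reg(\hat w)]\ge c_0\min\{1,\ K/n+\sqrt K\,\eps_0\}.
\]
\end{theorem}

\subsection{A Characterization of the Penalty by Predictive Accuracy}

Following \citet{Vassend2026}, let $c>0$ and let $f$ be convex on $(0,\infty)$, with $f(1)=0$ and $f(x)/x\to0$ as $x\to\infty$. Let $\hat w_f$ be any measurable minimizer of
\begin{equation}\label{fobjective}
c\sum_kw_kf\Big(\frac{w_k^{op}}{w_k}\Big)-\sum_i\log\sum_kw_kp_k(y_i),
\end{equation}
where terms with $w_k=0$ in the first sum are zero. Vassend postulates that (\ref{fobjective}) should agree with ordinary model selection at the vertices of the simplex. He deduces that $cf(x)=\log(1/x)$ on $(0,1)$, and extends this identity by analyticity. We instead ask what accuracy alone requires. Define
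\[
\Gamma(a_0)=\limsup_{n\to\infty}\ \sup\ \E[\Reg(\hat w_f^+)],
\]
where the supremum is over two-model problems with $a\le a_0$ and $\eps\le1/n$.

\begin{theorem}\label{characterization}
The following are equivalent:
\begin{enumerate}
\item $cf(x)/\log(1/x)\to1$ as $x\to0$.
\item $\Gamma(a_0)\le7a_0^2$ for every $a_0>0$.
\item $\liminf_{a_0\to0}\Gamma(a_0)/a_0=0$.
\end{enumerate}
\end{theorem}

Every penalty of this form therefore either attains the optimal order $a_0^2$ or pays a first-order price for overfitting. The second group contains the KL divergence with any $c\ne1$ and every bounded $f$-divergence. Condition 1 is weaker than Vassend's identity, but since it is also sufficient, it is all that accuracy at this order can determine.

\subsection{Uniform Convergence of the Objective}

The same tools give a uniform and quantitative form of the conclusion of Vassend's convergence theorem.

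\begin{theorem}\label{uniform}
Let $\omega^2=\E[\max_k\log^2p_k(y)]$. For every integer $1\le m\le n$,
\[
\E\sup_{w\in S^K}\Big|\frac{F(w)}n-R(w)\Big|\le a+\frac{\log K}n+C\Big(\omega\sqrt{\frac Km}+\eps\sqrt{K\log K}\,\log(2m)\Big).
\]
\end{theorem}

Suppose that $K$ is fixed, $\omega$ is bounded, and $a,\eps\to0$. Letting $m$ grow slowly shows that the left side tends to zero, and hence so does the expected regret of the unsmoothed weights. These conditions hold if the convergence that Vassend assumes takes place in mean square, with square-integrable limits. They involve second moments, which his conditions do not, but they do not require any limit to exist.

\section{EXAMPLES}

\subsection{Gaussian Models With Many Parameters}

Let $Q=\mathcal N(\mu,I)$, and let model $k$ predict $\mathcal N(P_k\bar y,I)$, where $P_k$ is an orthogonal projection of rank $d_k$. Fix $K$ and suppose that $1\le d:=\max_kd_k\le n$. With $\delta_k=P_k(y_1-\bar y)/(n-1)$, direct calculation gives
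\[
a_{ik}=\frac{2n-1}{2(n-1)^2}\|P_k(y_i-\bar y)\|_2^2,\qquad
\log\frac{p_k(y)}{p_k^{-1}(y)}=\langle\delta_k,y-\bar y\rangle+\tfrac12\|\delta_k\|_2^2 .
\]
Since $\delta_k$ is independent of $y-\bar y$, we have $a=O(d/n)$ and $\eps=O(\sqrt d/n)$. Moreover, $\sum_i\|P_k(y_i-\bar y)\|_2^2$ is chi-squared with $(n-1)d_k$ degrees of freedom, so the AIC penalties $\hat{op}_k=d_k$ give $\E[\xi]=O(1)$. For two models and any $\mu$, Theorem \ref{upper} yields
\[
\E[\Reg(\hat w^+)]=O\Big(\frac{d^2}{n^2}+\frac{\sqrt d\,\log^2n}{n}\Big).
\]
When $\log^4n\ll d\ll n$, this is negligible compared with the estimation error $d/(2n)$ of the larger model. No refitting is needed to compute the weights. For more models, suppose that $\beta=\max_k\|\mu-P_k\mu\|_2\le1$. Then $\sigma=O(\beta+\sqrt{d/n})$, and the first term becomes $(d/n)(\beta+\sqrt{d/n})$.

\subsection{Why the Weights Are Smoothed}

Consider two fixed models that give a binary event probabilities $e^{-n}$ and $1/2$, when its true probability is $1/n$. Here $a=\eps=0$. With probability $(1-1/n)^n$ the event is never observed, and the first-order condition for (\ref{objective}) gives $\log(\hat w_2/\hat w_1)\le-n(1/2-e^{-n})\le-n/3$. The average then gives the event probability at most $e^{-n/3}$, so $R(\hat w)\ge1/3$. But $Q$ is a mixture of the two models and its entropy tends to zero. Hence $\liminf_n\E[\Reg(\hat w)]\ge1/(3e)$, whereas $\E[\Reg(\hat w^+)]=O(\log^2n/n)$.

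\section{CONCLUSION}

One optimism estimate per model removes the first-order cost of overfitting when there are two models, and multiplies that cost by the disagreement when there are more. Divergence-based weighting attains these limits whenever the disagreement is at least the optimism spread. Several questions remain. Our bounds on the sampling error differ by logarithmic factors, and we have not tried to find sharp constants. It would also be useful to know whether a few additional summaries of the pointwise optimism can restore the two-model rate for general $K$.

\appendix

\section{PROOFS OF THEOREMS}

Write $\|\cdot\|$ for the maximum norm on $\mathbb R^K$, write $Qg=\int g\,dQ$, and put $\ell_w(\theta)=-\log\sum_kw_ke^{\theta_k}$. Note that $|\ell_w(\theta)-\ell_w(\theta')|\le\|\theta-\theta'\|$. With $\theta_i=(\log p_k^{-i}(y_i))_k$, define
\[
\CV(w)=\frac1n\sum_i\ell_w(\theta_i),\qquad \gamma(w)=n\big(\CV(w)-\min_{S^K}\CV\big).
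\]
Let $a_i=(a_{ik})_k$, $\alpha_i=\range(a_i)$ and $\sigma_i=\range(\theta_i)$, so that $\E[\alpha_i^2]=a^2$ and $\E[\sigma_i^2]=\sigma^2$. All suprema over $w$ below are measurable by continuity.

\subsection{Proof of Theorem \ref{upper} (the regret bound)}

We first bound $\gamma(\hat w)$ for every data set, and then convert this into a bound on the regret.

\begin{lemma}\label{deterministic}
If $F(\hat w)\le\min F+\xi$, then
\[
\gamma(\hat w)\le\xi+\log K+\sum_i\min\{2\alpha_i,\ \alpha_i\sigma_i/2+\alpha_i^2/8\}.
\]
If $K=2$, then also $\gamma(\hat w)\le2\xi+2\log2+\frac{13}4\sum_i\alpha_i^2$. Finally, $\gamma(w^{NE})\le\log K+\sum_i\sigma_i^2/8$.
\end{lemma}

\begin{proof}
Let $r_i(w)\in S^K$ have components proportional to $w_ke^{\theta_{ik}}$, and put $M_i(w)=\log\sum_kr_{ik}(w)e^{a_{ik}}-w\cdot a_i$. Then
\begin{equation}\label{decomposition}
F(w)=\sum_kw_k\log w_k+n\CV(w)-\sum_iM_i(w),\qquad |M_i(w)|\le\alpha_i .
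\end{equation}
If $v$ minimizes $\CV$, the inequality $F(\hat w)\le F(v)+\xi$ therefore gives
\begin{equation}\label{basic}
\gamma(\hat w)\le\xi+\log K+\sum_i\big(M_i(\hat w)-M_i(v)\big).
\end{equation}
By Jensen's inequality and Hoeffding's lemma,
\begin{equation}\label{hoeffding}
0\le M_i(w)-(r_i(w)-w)\cdot a_i\le\alpha_i^2/8 .
\end{equation}
The quantity $(r_i(w)-w)\cdot a_i$ is the integral over $t\in[0,1]$ of the covariance of $a_{ik}$ and $\theta_{ik}$ when $k$ is drawn with probability proportional to $w_ke^{t\theta_{ik}}$. Its absolute value is thus at most $\alpha_i\sigma_i/4$. This proves the first claim.

Now let $K=2$, identify $w$ with the weight of the second model, and fix $i$. Put $P(w)=(1-w)e^{\theta_{i1}}+we^{\theta_{i2}}$, $g=P'/P$, and $r=r_{i2}$. The function $g$ has constant sign and satisfies $g'=-g^2$. Hence $d(w):=r(w)-w=w(1-w)g(w)$ satisfies
\[
d'=(1-2w)g-w(1-w)g^2=(1-w-r)g,\qquad\text{so that } |d'|\le|g|.
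\]
Also, $d$ has constant sign and $|d|\le1$. With $s_i=\log(P(\hat w)/P(v))$, it follows that $|d(\hat w)-d(v)|\le\min\{|s_i|,1\}$. By (\ref{hoeffding}),
\begin{equation}\label{twomodels}
M_i(\hat w)-M_i(v)\le\alpha_i\min\{|s_i|,1\}+\frac{\alpha_i^2}8\le\frac16\min\{s_i^2,1\}+\frac{13}8\alpha_i^2 .
\end{equation}
The derivative of $\CV$ at $v$ in the direction of $\hat w$ is nonnegative, which says that $\sum_i(e^{s_i}-1)\le0$. Consequently,
\[
\gamma(\hat w)=-\sum_is_i\ge\sum_i(e^{s_i}-1-s_i)\ge\frac13\sum_i\min\{s_i^2,1\}.
\]
Together with (\ref{basic}) and (\ref{twomodels}), this gives $\gamma(\hat w)\le\xi+\log2+\gamma(\hat w)/2+\frac{13}8\sum_i\alpha_i^2$, which is the second claim.

Finally, $w^{NE}$ minimizes $\sum_kw_k\log w_k-\sum_iw\cdot\theta_i$. The last claim follows because $0\le-w\cdot\theta_i-\ell_w(\theta_i)\le\sigma_i^2/8$ for every $w$, again by Jensen and Hoeffding.
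\end{proof}

For the probabilistic part we may assume $\eps<\infty$. We use two standard facts.

\begin{itemize}
\item[(F1)] If $q\ge2$ and $X_j$ are martingale differences in $\mathbb R^K$, then $\E\|\sum_jX_j\|_q^2\le(q-1)\sum_j\E\|X_j\|_q^2$. This is the 2-smoothness of the $q$-norm \citep{Pinelis1994}.
\item[(F2)] Suppose a pointwise measurable class of functions has envelope $H$, and its subgraphs have VC dimension at most $K$. For $m$ i.i.d.\ observations, $\E\sup_g|\sum_{i\le m}(g(y_i)-Qg)|\le C\sqrt{Km\,QH^2}$ \citep[Theorems 2.6.7 and 2.14.1]{VW1996}.
\end{itemize}

For fixed functions $\theta,\theta'$ with values in $\mathbb R^K$, (F2) applies to $g_w=\ell_w(\theta)-\ell_w(\theta')$ with envelope $\|\theta-\theta'\|$. Indeed, $t<g_w(y)$ holds exactly when $\sum_kw_k(e^{\theta'_k(y)}-e^{t+\theta_k(y)})>0$, and the positivity sets of a $K$-dimensional linear space of functions have VC dimension at most $K$.

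Draw an independent copy $y_1',\ldots,y_n'$ of the data. For $B\subseteq\{1,\ldots,n\}$, let $D^B$ be $D$ with $y_i$ replaced by $y_i'$ for $i\in B$. Let $\theta^B(y)$ be the vector of log predictions of the models fit to $D^B$. Thus $R(w)=Q\ell_w(\theta^\emptyset)$.

\begin{lemma}\label{resampling}
If $B\subseteq A$, then $\E\|\theta^A(y)-\theta^B(y)\|^2\le C|A\setminus B|\,\eps^2\log K$.
\end{lemma}

\begin{proof}
Condition on $y$ and on the entries shared by $D^A$ and $D^B$. The two vectors are then independent copies of a function $\Theta$ of $|A\setminus B|$ independent variables. Let $\Theta^{(j)}$ be $\Theta$ with its $j$th variable redrawn. A replacement is a deletion followed by an insertion, so unconditionally $\E\|\Theta-\Theta^{(j)}\|^2\le4\eps^2$. The $j$th Doob martingale difference of $\Theta$ is a conditional expectation of $\Theta-\Theta^{(j)}$, and so obeys the same bound. For $q=2+2\log K$ we have $\|x\|^2\le\|x\|_q^2\le e\|x\|^2$. By (F1), the mean squared distance from $\Theta$ to its conditional mean is at most $4e(q-1)|A\setminus B|\eps^2$. The triangle inequality completes the proof.
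\end{proof}

For $B\subseteq A$, define
\[
Z_B^A(w)=\sum_{i\in B}\big(\ell_w(\theta^A(y_i))-Q\ell_w(\theta^A)\big).
\]
Given $D^A$, this is a centered sum of i.i.d.\ terms.

\begin{lemma}\label{decoupling}
Let $\mathcal B$ be a partition of $\{1,\ldots,n\}$ into blocks of size at most $m$, and let
\[
T=\sup_w\Big|n(\CV(w)-R(w))-\sum_{B\in\mathcal B}Z_B^B(w)\Big|.
\]
Then $\E[T]\le Cn\eps\sqrt{K\log K}\,\log(2m)$.
\end{lemma}

\begin{proof}
For the partition into singletons, the supremum is at most
\[
\sum_i\big(\|\theta_i-\theta^{\{i\}}(y_i)\|+Q\|\theta^{\{i\}}-\theta^\emptyset\|\big).
\]
Since $y_i$ is a new observation for $D^{\{i\}}$, this has expectation at most $3n\eps$.

Starting from $\mathcal B$, split every block of size at least two into halves whose sizes differ by at most one. We reach the singletons after at most $\lceil\log_2m\rceil$ rounds. When $A$ is split, the sum over blocks changes by the sum of $Z_B^B-Z_B^A$ over its two halves $B$. The observations $(y_i)_{i\in B}$ are independent of $(D^A,D^B)$, and $|A\setminus B|\le2|B|$. Applying (F2) conditionally, followed by Jensen's inequality and Lemma \ref{resampling}, gives
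\[
\E\sup_w|Z_B^B(w)-Z_B^A(w)|\le C|B|\,\eps\sqrt{K\log K}.
\]
Each round therefore contributes at most $Cn\eps\sqrt{K\log K}$. Summing over the rounds proves the lemma.
\end{proof}

\begin{lemma}\label{transfer}
$\E\sup_{w\in S^K}\{\Reg(w^+)-2\gamma(w)/n\}\le C\rho_n$.
\end{lemma}

\begin{proof}
Let $W=\{w\in S^K:\min_kw_k\ge e^{-L}\}$. This convex set contains every $w^+$. Since $\Reg(w^+)\le L$, we may assume $\eps\le1$. We have $\ell_{w^+}\le\ell_w+1/n$, so if $u$ minimizes $R$ over $W$, then $R(u)\le\min_{S^K}R+1/n$. Fix any $w$ and put $\Delta=R(w^+)-R(u)\ge0$.

We begin with a variance bound. The function $g=\ell_{w^+}(\theta^\emptyset)-\ell_u(\theta^\emptyset)$ satisfies $|g|\le L$, and first-order optimality of $u$ gives $Qe^{-g}\le1$. Because $e^{-x}-1+x\ge x^2/(2+L)$ for $x\le L$, and $L\ge1$,
\begin{equation}\label{variance}
Qg^2\le(2+L)\,Qg\le3L\Delta .
\end{equation}

Next, divide $[-L,0]^K$ into cubes of side at most $1/n$. From each cube that contains $(\log v_k)_k$ for some $v\in W$, choose one such $v$. This gives a set $\mathcal N\subseteq W$ with $\log|\mathcal N|\le K\log(nL+1)\le2KL$. Every $v\in W$ has a representative $v'\in\mathcal N$ with $|\ell_v-\ell_{v'}|\le1/n$ everywhere.

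Take a partition $\mathcal B$ into $\lceil n/m\rceil\le2n/m$ blocks of size at most $m\le n$, and set $\lambda=1/(18L)$. For $B\in\mathcal B$, let
\[
U_B=\max_h\Big\{\sum_{i\in B}(Qh-h(y_i))-\lambda|B|\,Qh^2\Big\},
\]
where $h$ ranges over the differences $\ell_{v_1}(\theta^B)-\ell_{v_2}(\theta^B)$ with $v_1,v_2\in\mathcal N$. Since $|\lambda h|\le1$, we have $Qe^{-\lambda h}\le\exp(-\lambda Qh+\lambda^2Qh^2)$. Conditioning on $D^B$ gives $\E[e^{\lambda U_B}]\le|\mathcal N|^2$, and hence $\E[U_B]\le72KL^2$.

We now combine these bounds. Because $n(\CV(w^+)-\CV(u))\le\gamma(w)+1$,
\[
n\Delta\le\gamma(w)+1+2T+\sum_B\big(Z_B^B(u)-Z_B^B(w^+)\big).
\]
Replacing $w^+$ and $u$ by their representatives $w'$ and $u'$ changes the last sum by at most $4$. With $h_B=\ell_{w'}(\theta^B)-\ell_{u'}(\theta^B)$, we obtain
\[
n\Delta\le\gamma(w)+5+2T+\sum_BU_B+\lambda\sum_B|B|\,Qh_B^2 .
\]
Let $V_B=Q\|\theta^B-\theta^\emptyset\|^2$. Since $|h_B|\le|g|+2/n+2\|\theta^B-\theta^\emptyset\|$, inequality (\ref{variance}) gives $Qh_B^2\le9L\Delta+12/n^2+12V_B$. Substituting and rearranging,
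\[
\frac{n\Delta}2\le\gamma(w)+6+2T+\sum_BU_B+\frac1L\sum_B|B|V_B .
\]
None of $T$, $U_B$ and $V_B$ depends on $w$. By Lemmas \ref{resampling} and \ref{decoupling}, the expectation in the statement is therefore at most
\[
C\Big(\frac1n+\eps L\sqrt{K\log K}+\frac{KL^2}m+m\eps^2\Big).
\]
Choose $m=\min\{n,\lceil\sqrt KL/\eps\rceil\}$, with $m=n$ if $\eps=0$. Then $KL^2/m\le KL^2/n+\sqrt KL\eps$ and $m\eps^2\le2\sqrt KL\eps$, which proves the lemma.
\end{proof}

Theorem \ref{upper} follows by inserting the three bounds of Lemma \ref{deterministic} into Lemma \ref{transfer}, and using $\E[\alpha_i]\le a$, $\E[\alpha_i\sigma_i]\le a\sigma$ and $(\log K)/n\le\rho_n$. \qed

\subsection{Proof of Theorem \ref{lower} (the lower bound for optimism-based methods)}

The upper bound follows from Theorem \ref{upper}, since $\eps\le1/n$ implies $\rho_n\le2KL^2/n$. For the lower bound we construct two problems, indexed by $\tau=\pm1$, that supply the method with identical inputs.

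An observation is a covariate $t\in[0,1]$ and a label $b\in\{-1,0,1\}$. In both problems, $t$ is uniform and $b$ is independently uniform on $\{-1,1\}$. Put $h=\nu/64$. We will choose functions $0<q_k(b)\le2$ and numbers $\zeta_k\in\{-1,0,1\}$. After being fit to a sample with mean label $\bar b$, model $k$ gives the label $b=\pm1$ probability
\[
\frac{q_k(b)}4\quad\text{if $t$ occurs in the sample},\qquad
\frac{q_k(b)}4\exp\{\tau h\zeta_k(b-\bar b)-2h\}\quad\text{otherwise}.
\]
The remaining probability goes to the label $0$.

The in-sample predictions do not depend on $\tau$. Let $\bar b_{-i}$ be the mean label without observation $i$. Almost surely, $a_{ik}=2h-\tau h\zeta_k(b_i-\bar b_{-i})$. Since $\sum_i(b_i-\bar b_{-i})=0$, we have $op_k=2nh$ for every $k$ in both problems. The method's output $\hat w$ thus does not depend on $\tau$. Also, $a\le4h\le a_0$ and $\eps\le2h/n\le1/n$.

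Up to an additive constant, which we drop, the ideal objective is
\[
R_\tau(w)=-\E_b\log\sum_kw_kq_k(b)e^{\tau h\zeta_k(b-\bar b)},
\]
where $\E_b$ averages over $b=\pm1$. By Jensen's inequality, every $w$ satisfies
\begin{equation}\label{average}
\frac{R_1(w)+R_{-1}(w)}2\ge-\log\sum_kw_k\cosh(2h\zeta_k)\,\E_b[q_k(b)].
\end{equation}

\emph{Three or more models.} Let $s=\min\{\sigma_0,1\}/4$, so that $h\le s/16$. Take $(q_1,\zeta_1)=(1+sb,1)$ and $(q_2,\zeta_2)=(1-sb,-1)$, and take $(q_k,\zeta_k)=(1,0)$ for $k\ge3$. Then $\sigma\le\log\frac{1+s}{1-s}+4h\le3s+4h\le\sigma_0$. The right side of (\ref{average}) is at least $-2h^2$.

Model 3 alone shows that $\min R_{-1}\le0$. When $\tau=1$, equal weights on the first two models make the sum inside the logarithm equal to
\[
\cosh(h(b-\bar b))+s\sinh(h(1-b\bar b))\ge1+sh(1-b\bar b).
\]
Since $\log(1+x)\ge x/2$ on $[0,1]$, we get $\min R_1\le-sh/2$. The regret averaged over $\tau$ is therefore at least $sh/4-2h^2\ge sh/8=\psi/2048$.

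\emph{Two models.} Take $(q_1,\zeta_1)=(1,0)$ and $(q_2,\zeta_2)=((1+16hb)/\cosh(2h),1)$. The right side of (\ref{average}) is now $0$, and model 1 alone shows that $\min R_{-1}\le0$. Put $X_\tau(b)=q_2(b)e^{\tau h(b-\bar b)}$. For every $\bar b\in[-1,1]$, the bound $h\le1/64$ gives $|\log X_\tau|\le24h$ and $|X_\tau-1|\le32h$. In particular, $\sigma\le24h\le\sigma_0$.

The event $\bar b\le0$ has probability at least $1/2$. On this event,
\[
\E_b[X_1]=e^{-h\bar b}\,\frac{\cosh h+16h\sinh h}{\cosh 2h}\ge(1+16h^2)(1-2h^2)\ge1+13h^2 .
\]
Give the second model weight $1/256$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we find that
\[
-\min R_1\ge\frac{13h^2}{256}-\frac{(32h)^2}{256^2}\ge\frac{h^2}{32}.
\]
Regret is always nonnegative, so its expectation, averaged over $\tau$, is at least $h^2/128$.

In both cases, one of the two problems has expected regret at least $c_0\psi$. \qed

\subsection{Proof of Theorem \ref{sampling} (the lower bound on the sampling error)}

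It suffices to obtain $\min\{1,K/n\}$ and $\min\{1,\sqrt K\eps_0\}$ separately. Let $J=\lfloor K/2\rfloor$, duplicating a model if $K$ is odd. An observation is a pair $(j,z)$, where the region $j$ is uniform on $\{1,\ldots,J\}$ and $z$ lies in a finite set. Relative to the uniform distribution on such pairs, the models have densities
\[
p_{l,s}(j,z)=\frac12+\frac J2\,1\{j=l\}\big(1+s\eta\,\phi(j,z)\big),\qquad l\le J,\quad s=\pm1 .
\]
Here $0\le\eta\le1/2$, and $\phi$ takes values in $\{-1,0,1\}$ with $\sum_z\phi(j,z)=0$.

\emph{The term $K/n$.} We use Assouad's argument. Let $z=\pm1$, $\phi(j,z)=z$, $\eta=1/2$ and $\beta^2=\min\{1,J/n\}/16$. For $v$ uniform on $\{-1,1\}^J$, let $Q$ have density $1+\beta v_jz$. This is the mixture with weights $(1+4\beta sv_l)/(2J)$, so the regret is the KL divergence from $Q$ to the fitted mixture. By the chain rule and Pinsker's inequality, it is at least $\frac1{2J}\sum_j(\beta v_j-\hat\mu_j)^2$, where $\hat\mu_j$ is the fitted mean of $z$ in region $j$.

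Changing one $v_j$ changes the law of $D$ by at most $3n\beta^2/J\le3/16$ in KL divergence, and hence by at most $1/2$ in total variation. So $v_j\hat\mu_j\le0$ with probability at least $1/4$, and the expected regret is at least $\beta^2/8$.

\emph{The term $\sqrt K\eps_0$.} We hide the better model in each region by the secret sharing scheme of \citet{Shamir1979}. Let $\mathbb F$ be a finite field of even size at least $(n+1)^2$, and let $\chi:\mathbb F\to\{-1,1\}$ take both values equally often. For each $j$ and each $0\le d\le n$, independently draw a uniform polynomial $P_{j,d}$ of degree at most $d$. Let $z=(t,z_0,\ldots,z_n)\in\mathbb F^{n+2}$. Under $Q$, the coordinate $t$ is uniform and $z_d=P_{j,d}(t)$.

The function $\phi$ is fit as follows. Suppose the sample has $N$ points in region $j$. If these points and $z$ do not have $N+1$ distinct $t$-coordinates, set $\phi(j,z)=0$. Otherwise, interpolate their $N+1$ pairs $(t,z_N)$ by a polynomial of degree at most $N$, and let $\phi(j,z)$ be $\chi$ of its coefficient of degree $N$. That coefficient is a bijective function of the new point's $z_N$, so $\sum_z\phi(j,z)=0$.

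Deleting an observation changes predictions only in its own region, and there by at most $\log\frac{1+\eta}{1-\eta}\le3\eta$ on the log scale. Hence $\eps^2\le9\eta^2/J$, and we take $\eta=\min\{1/2,\sqrt J\eps_0/3\}$.

Let $N_j$ count the points of $D$ in region $j$, and let $v_j$ be $\chi$ of the coefficient of degree $N_j$ in $P_{j,N_j}$. At a new observation $y$ in region $j$, we have $\phi(y)=v_j$ if the relevant $t$-coordinates are distinct, and $\phi(y)=0$ otherwise. They are distinct with probability at least $1/2$. The weights that put $1/J$ on each model $(j,v_j)$ then give $y$ density $1+\eta/2$, and otherwise they give it density $1$. Thus $\E[\min R]\le-\frac12\log(1+\eta/2)\le-\eta/8$.

On the other hand, the values of $P_{j,N_j}$ at $N_j$ distinct points leave its coefficient of degree $N_j$ uniform. So $\phi(y)$ has mean zero given $D$ and the coordinates $(j,t)$ of $y$. It follows that $\E[\sum_k\hat w_kp_k(y)]=1$, and Jensen's inequality gives $\E[R(\hat w)]\ge0$. The expected regret is at least $\eta/8$.

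Both bounds are averages over a random $Q$, so each holds for some fixed $Q$. \qed

\subsection{Proof of Theorem \ref{characterization} (the characterization theorem)}

Write $g=cf$, $\pi=w^{op}$ and $G(w)=\sum_kw_kg(\pi_k/w_k)$. Since $g$ is convex and $g(x)/x\to0$, it is nonincreasing. Jensen's inequality then gives $G\ge0$.

Suppose condition 1 holds. For every $\eta>0$ there is a constant $C_\eta$, depending also on $g$, such that
\[
|g(x)+\log x|\le\eta\max\{\log(1/x),0\}+C_\eta(1+x)\qquad\text{for all }x>0 .
\]
Since $\max_k\log(1/\pi_k)\le\log2+\sum_i\alpha_i$, it follows that, for every $w$,
\[
\Big|G(w)-\sum_kw_k\log\frac{w_k}{\pi_k}\Big|\le\eta\Big(\log2+\sum_i\alpha_i\Big)+2C_\eta .
\]
Theorem \ref{upper} therefore applies to $\hat w_f$ with $\xi$ equal to twice the right side. This gives $\Gamma(a_0)\le7a_0^2+8\eta a_0$, and letting $\eta\to0$ proves condition 2. Clearly condition 2 implies condition 3.

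Now suppose condition 1 fails. Then there are $\eta\in(0,1/4]$ and a sequence $x_j\to0$ along which one of the following always holds:
\[
\text{(i)}\ \ g(x_j)\le(1-2\eta)\log(1/x_j),\qquad\text{(ii)}\ \ g(x_j)\ge(1+2\eta)\log(1/x_j).
\]
Fix $a_0\in(0,1]$. In case (i), put $\pi_2=x_j$ and $u=(1-\eta)a_0$. In case (ii), put $\pi_2=x_j/2$ and $u=(1+\eta)a_0$. Let $\Lambda=\log((1-\pi_2)/\pi_2)$, $n=\lceil\Lambda/a_0\rceil$ and $a'=\Lambda/n\le a_0$. As $j\to\infty$, both $a'$ and $\log(1/x_j)/n$ tend to $a_0$.

Let the covariate be uniform on $[0,1]$, and let the binary label always equal $1$. Model 1 gives this label probability $1/4$. Model 2 gives it probability $e^u/4$ at covariates in its training sample and $e^{u-a'}/4$ elsewhere. Then $\eps=0$, $a=a'$, and the prior weight of model 2 is the chosen $\pi_2$. If $w$ denotes the weight of model 2, then $\hat w_f$ minimizes
\[
\Phi(w)=G(w)/n-\log(1+w(e^u-1)).
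\]

In case (i), $\Phi(1)=g(x_j)/n-u\le-\eta a_0+o(1)$, while $\Phi(w)\ge-2a_0w$ for every $w$. Hence $\hat w_f^+\ge\eta/2-o(1)$. Comparing with model 1 alone, the regret is at least
\[
\hat w_f^+(1-e^{u-a'})\ge\eta^2a_0/4-o(1).
\]

In case (ii), let $w\ge1/2$. Then $wg(\pi_2/w)\ge wg(x_j)$, and a supporting line of $g$ at $1$ shows that the other term of $G(w)$ is bounded below by a constant. So, uniformly in such $w$,
\[
\Phi(w)\ge w\big((1+2\eta)a_0-(e^u-1)\big)-o(1).
\]
The coefficient of $w$ is positive for all sufficiently small $a_0$, whereas $\Phi(0)=g(1-\pi_2)/n\to0$. Hence eventually $\hat w_f^+<1/2$. Comparing with model 2 alone, the regret is at least $(1-e^{-\eta a_0})/2\ge\eta a_0/4$.

In either case, $\Gamma(a_0)\ge\eta^2a_0/4$ for all sufficiently small $a_0$, so condition 3 fails. \qed

\subsection{Proof of Theorem \ref{uniform} (uniform convergence)}

By (\ref{decomposition}), $\E\sup_w|F(w)/n-\CV(w)|\le a+(\log K)/n$. Take a partition $\mathcal B$ into at most $2n/m$ blocks of size at most $m$. Applying (F2) conditionally on $D^B$, with $\theta'=0$, gives $\E\sup_w|Z_B^B(w)|\le C\omega\sqrt{Km}$ for each block. Consequently,
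\[
\E\sup_w|\CV(w)-R(w)|\le\frac{\E[T]}n+C\omega\sqrt{\frac Km},
\]
and Lemma \ref{decoupling} completes the proof. \qed

\end{document}
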